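# Best Completions of Incomplete Data for Interaction Quantifiers of Arbitrary Type

Claude

*Autonomous unpublished manuscript*

Havránek showed that the optimistic extensions of the simple, Fisher and chi-square quantifiers for two two-valued quantities can be evaluated on a single completion of the data. Here any number of finitely-valued quantities and any integer interaction contrast are admitted. One completion, found by a network flow, minimizes the one-sided exact conditional p-value for all null values at once. For contrasts with values 0, ±1 it is also optimal for the simple and likelihood ratio quantifiers. For the hypothesis of no highest-order interaction of k two-valued quantities, it always maximizes the one-sided power divergence of order λ exactly when k = 2 and λ ≤ 1, or k ≥ 3 and λ = 0. If k is part of the input, maximizing this divergence is polynomial for λ = 0 and NP-hard for every other λ.

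In the GUHA method [8], a generalized quantifier is a decision function on complete data. If some items have the unknown value ×, there are two ways of extending it that assume nothing about how the items were lost. The *secured* extension accepts when all completions of the data are accepted. The *optimistic* extension accepts when at least one is. Both are useful only if the completions need not be inspected one by one.

For two two-valued quantities with four-fold table $a,b,c,d$, Havránek [10, Theorem 1.8] proved the following. Send every incomplete object to the cell ⟨1,1⟩ or ⟨0,0⟩, and do it so that $ad$ is maximal. Then the optimistic extension of the simple, the Fisher and the chi-square quantifier equals the value of the quantifier on this *best symmetric completion*. The theorem raises two questions:

(i) Is there such a completion for more quantities, more values, and null hypotheses other than independence? Objects with different missing items then compete for the same cells.

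(ii) For which test statistics does the theorem hold?

Section 1 answers (i) affirmatively for the exact test of any integer interaction contrast. The product $ad$ has to be replaced by a weighted sum of harmonic numbers. Section 2 answers (ii) within the power divergence family, for two-valued quantities. Together they contain Havránek's theorem, and they show that its chi-square part fails from three quantities on. Section 3 gives the algorithm and the hardness result.

The secured extension is studied in [8], and the later theory of missing information for four-fold table quantifiers is collected by Rauch [12]. Sharp bounds over all completions are also known for some rank statistics [14]. Bertossi, Toumani and Buron [4] optimize, over completions, a separable convex distance from a prescribed distribution. The statistics considered here are not separable, since the null distribution and the fitted table change with the completion. Our combinatorial tool, Lemma 1.6, is a weighted form of the known exchange argument for least majorized elements [13] and optimal semi-matchings [9]. Its priorities are those of Jefferson's apportionment method [2]. I know of no earlier result connecting these with exact tests.

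## 1. THE BEST COMPLETION

**1.1.** Let $k\ge2$ be the type of the data and $V_1,\dots,V_k$ the finite sets of values. Elements of $C=V_1\times\dots\times V_k$ are *cells*. Each object $o$ of the data $M$ has a card in $\prod_i(V_i\cup\{\times\})$. Let $C(o)$ be the set of cells agreeing with the known items of this card. A completion $N$ places each $o$ in a cell of $C(o)$. Its *table* $n(N)=(n_u)_{u\in C}$ lists the frequencies. Functions of tables will be applied to completions as well. We write $1_u$ for the unit vector of the cell $u$.

A *contrast* is a non-zero function $w:C\to\mathbb Z$ with sum zero along each line, i.e. whenever one coordinate varies and the others are fixed. A cell is *positive* or *negative* according to the sign of $w_u$. A *unit contrast* has values in $\{-1,0,1\}$. The *parity contrast* on $\{0,1\}^k$ is $w_u=(-1)^{u_1+\dots+u_k}$.

If $o$ is incomplete, $C(o)$ is a disjoint union of lines. Hence

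$$\text{either } C(o)\text{ contains a positive cell, or } w=0\text{ on } C(o). \tag{1}$$

**1.2.** Under multinomial sampling with probabilities $p_u>0$, a contrast defines the generalized odds ratio $\Theta=\prod p_u^{w_u}$. We test $\Theta\le\theta$ against $\Theta>\theta$, for a given $\theta>0$. Put $1/r!=0$ for $r<0$, and define a probability distribution on $\mathbb Z$ and its tails by

$$\pi_{n,\theta}(j)\ \propto\ \frac{\theta^{\,j}}{\prod_u (n_u+jw_u)!},\qquad \Delta_{\theta,r}(n)=\sum_{j\ge r}\pi_{n,\theta}(j).$$

The support is finite and contains 0. If $\Theta=\theta$, then $\pi_{n,\theta}(j)$ is the probability of the table $n+jw$, given that the table lies in $n+\mathbb Zw$. Thus $\Delta_\theta=\Delta_{\theta,0}$ is the exact conditional p-value. For the parity contrast and $\theta=1$ we get Fisher's test if $k=2$ and Bartlett's exact test [3] if $k=3$.

Let also $B_\theta(n)$ be the posterior probability of $\Theta\le\theta$ under the uniform prior on $p$.

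**1.3.** Let $w$ be a unit contrast. For a non-negative real table $n$ and $s\ge0$ put

$$P_n(s)=\prod_{w_u=1}\max(n_u-s,0),\qquad Q_n(s)=\prod_{w_u=-1}(n_u+s).$$

Call $n$ *θ-positive* if $P_n(0)>\theta Q_n(0)$. This condition defines the *simple quantifier*. For a θ-positive table there is exactly one $x>0$ with $P_n(x)=\theta Q_n(x)$, and it depends continuously on $n$. The numbers $e_u=n_u-w_ux$ are the frequencies fitted by maximum likelihood under $\Theta=\theta$. They are positive whenever $w_u\ne0$.

Let $f\in C^2(0,\infty)$ be convex, with $f(1)=f'(1)=0$ and $f(0)=f(0+)\le\infty$. Define the one-sided divergence

$$D_f(n)=\sum_{w_u\neq0}e_u\,f(n_u/e_u)$$

for θ-positive $n$, and $D_f(n)=0$ otherwise. It is homogeneous of degree one and symmetric in cells of the same sign.

For $f''(s)=s^{\lambda-1}$ we write $D_\lambda$. These are the power divergences of Cressie and Read [5]. On θ-positive tables, $2D_1$ is Pearson's chi-square and $2D_0$ is the likelihood ratio statistic.

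**1.4.** Let $H(r)=1+\frac12+\dots+\frac1r$ and $H(0)=0$. A *best completion* $M^+$ of $M$ is any completion maximizing

$$\Phi(n)=\sum_u w_u\,H(n_u).$$

A *worst completion* $M^-$ is any completion minimizing $\Phi$, i.e. a best completion for $-w$.

For the parity contrast of type 2, $\Phi$ is maximal exactly when all incomplete objects go to ⟨1,1⟩ or ⟨0,0⟩ and $|a-d|$ is then as small as possible. So in this case the best completions are the best symmetric completions of [10].

**1.5. Theorem.** *Let $w$ be any contrast, $N$ any completion of $M$, and $\theta>0$.*

(i) *For each integer $r$,*
$$\Delta_{\theta,r}(M^+)\le\Delta_{\theta,r}(N)\le\Delta_{\theta,r}(M^-).$$
*The same inequalities hold for $B_\theta$.*

(ii) *If $\Delta_\theta(N)=\Delta_\theta(M^+)<1$, then $N$ is a best completion.*

(iii) *Let $w$ be a unit contrast. Then θ-positivity passes from $M^-$ to $N$ and from $N$ to $M^+$, and $D_0(M^-)\le D_0(N)\le D_0(M^+)$.*

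Consider any quantifier built by conjunctions and disjunctions from conditions $\Delta_\theta\le\alpha$ and $B_\theta\le\alpha$. For unit contrasts, allow also θ-positivity and $D_0\ge c$. By the theorem, the optimistic extension of the quantifier is its value on $M^+$, and the secured extension is its value on $M^-$. Neither completion depends on $\theta$, $\alpha$ or $c$.

**1.6.** We need a combinatorial lemma. A *move* from a cell $u$ with $n_u\ge1$ to a cell $v\ne u$ replaces $n$ by $n'=n-1_u+1_v$. Its *gain* is

$$\gamma=\Phi(n')-\Phi(n)=\frac{w_v}{n_v+1}-\frac{w_u}{n_u}.$$

The move is *favourable* if $\gamma\ge0$. Write $n\preceq n'$ if a sequence of favourable moves leads from $n$ to $n'$. A completion is *stable* if no move with positive gain leads from its table to the table of another completion.

**Lemma.** *A completion is stable iff it is best. For every completion $N$ we have $n(M^-)\preceq n(N)\preceq n(M^+)$.*

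**Proof.** Best completions are stable. Let $N^*$ be stable, with table $n^*$. We prove $n(N)\preceq n^*$ for all $N$. This shows that $N^*$ is best and gives the second relation. The first follows by applying the second to $-w$ and reversing the moves.

Call a completion *reduced* if no incomplete object lies in a negative cell. By (1), such an object can be moved to a non-negative cell, and the gain is positive. Hence $N^*$ is reduced, and we may suppose that $N$ is reduced. The tables $n=n(N)$ and $n^*$ then agree on the negative cells.

Suppose $n\ne n^*$, and take $u$ with $n_u>n_u^*$. For each object draw an arc from its cell in $N$ to its cell in $N^*$. No arc leaves the set of cells reachable from $u$, so the sum of $n-n^*$ over this set is at most 0. Therefore a simple directed path leads from $u$ to some $v$ with $n_v<n^*_v$. Note that $w_u,w_v\ge0$.

In $N$, give the objects of this path their cells from $N^*$. This yields a reduced completion with table $n-1_u+1_v$. In $N^*$, give them their cells from $N$. This yields a completion with table $n^*+1_u-1_v$. Stability of $N^*$ now gives the middle inequality in

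$$\frac{w_u}{n_u}\le\frac{w_u}{n^*_u+1}\le\frac{w_v}{n^*_v}\le\frac{w_v}{n_v+1}.$$

So the move from $n$ to $n-1_u+1_v$ is favourable. It decreases $\|n-n^*\|_1$, and we conclude by induction. ∎

**1.7. Proof of Theorem 1.5.** By the lemma it suffices to examine one favourable move $n'=n-1_u+1_v$. Put

$$z=n+1_v=n'+1_u,\qquad \rho_u=w_u/z_u,\qquad \rho_v=w_v/z_v,$$

so that $\gamma=\rho_v-\rho_u$.

(i) Let $\omega(j)=\theta^j/\prod_{c\in C}(z_c+jw_c)!$. The identity $1/(r-1)!=r/r!$ holds for every integer $r$. Hence

$$\pi_{n,\theta}(j)\propto(1+\rho_vj)\,\omega(j),\qquad \pi_{n',\theta}(j)\propto(1+\rho_uj)\,\omega(j).$$

Moreover $(1+\rho_vj)(1+\rho_ui)-(1+\rho_vi)(1+\rho_uj)=\gamma(j-i)$. Thus, with a constant $A>0$,

$$\begin{aligned}\Delta_{\theta,r}(n)-\Delta_{\theta,r}(n')&=\sum_{i<r\le j}\big[\pi_{n,\theta}(j)\pi_{n',\theta}(i)-\pi_{n,\theta}(i)\pi_{n',\theta}(j)\big]\\&=A\gamma\sum_{i<r\le j}(j-i)\,\omega(i)\,\omega(j)\ \ge\ 0.\end{aligned}\tag{2}$$

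For $B_\theta$, note that $\sum w_c=0$. So the posterior law of $\log\Theta$ is that of $Y_n=\sum_c w_c\log G_c$, where the $G_c$ are independent gamma variables of shapes $n_c+1$. A gamma variable of shape $s$ is distributed as one of shape $s+1$ times $\exp(-E/s)$, with $E$ independent and standard exponential. Hence $Y_n$ and $Y_{n'}$ are distributed as $Y_z-\rho_vE$ and $Y_z-\rho_uE$ respectively. This gives $B_\theta(n')\le B_\theta(n)$.

(ii) Suppose $N$ is not best. A chain of favourable moves from $n(N)$ to $n(M^+)$ then contains a last move $n\to n'$ with $\gamma>0$. By (2), the later moves do not change $\Delta_\theta$, so $\Delta_\theta(n')=\Delta_\theta(M^+)<1$. Thus $\omega(i)>0$ for some $i<0$. Since also $\omega(0)>0$, (2) is strict for $r=0$. Hence $\Delta_\theta(N)>\Delta_\theta(M^+)$.

(iii) For a unit contrast, a move between two zero cells changes neither $P_n$ nor $Q_n$. Every other favourable move satisfies one of

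$$w_u<w_v;\qquad w_u=w_v=1,\ n_u\ge n_v+1;\qquad w_u=w_v=-1,\ n_u\le n_v+1. \tag{3}$$

In each case $P_{n'}(s)\ge P_n(s)$ and $Q_{n'}(s)\le Q_n(s)$ for all $s\ge0$. This is immediate in the first case. In the others use $(p-1)(q+1)-pq=p-q-1$, noting in the second that $P_n(s)=0$ if $s\ge n_v$. Taking $s=0$ proves the assertion on θ-positivity.

Let $n$ be θ-positive. Summing over the non-zero cells, we have $\sum e_c=\sum n_c$ and $\sum w_c\log e_c=\log\theta$. Therefore

$$\int_0^x\log\frac{P_n(s)}{Q_n(s)}\,ds=\sum n_c\log n_c-\sum e_c\log e_c=\sum n_c\log\frac{n_c}{e_c}+x\log\theta .$$

The last sum is $D_0(n)$. Since $P_n/Q_n$ is non-increasing, every table, θ-positive or not, satisfies

$$D_0(n)=\int_0^\infty\log\max\Big(1,\frac{P_n(s)}{\theta\,Q_n(s)}\Big)\,ds .$$

Hence $D_0(n')\ge D_0(n)$. ∎

**1.8. Note.** The literal generalization of the rule in [10] would maximize $\prod n_u^{w_u}$. It is not correct for general contrasts. Let

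$$w=\begin{pmatrix}3&-1&-2\\-3&1&2\end{pmatrix},\qquad\text{with complete objects}\quad\begin{pmatrix}4&1&1\\1&1&4\end{pmatrix},$$

and add one card ⟨×,×⟩. The product rule sends it to the cell of weight 1, as $2>(5/4)^3$. The best completion sends it to the cell of weight 3, as $3/5>1/2>2/5$. The table $n(M^+)-w$ is non-negative, so $\Delta_\theta(M^+)<1$. By 1.5 (ii), the product rule gives a strictly larger p-value for every $\theta$.

## 2. QUANTIFIERS OF THE CHI-SQUARE KIND

**2.1. Theorem.** *Let $w$ be the parity contrast of type $k$, let $\theta\ge1$, and let $\lambda$ be real. The best completions maximize $D_\lambda$ over all completions, for all data, if and only if*

$$k=2\ \text{ and }\ \lambda\le1,\qquad\text{or}\qquad k\ge3\ \text{ and }\ \lambda=0 .$$

*Moreover, if $k=2$ and $f''$ is non-increasing, then $D_f(M^-)\le D_f(N)\le D_f(M^+)$ for every completion $N$.*

**2.2.** We first compute the gradient of $D_f$, for any $\theta>0$. Let $n$ be a θ-positive real table with positive entries. Put

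$$t_u=\frac{n_u}{e_u},\qquad y_u=|t_u-1|=\frac{x}{e_u},\qquad S=\sum_u y_u,\qquad K=\frac1S\sum_u\Big|\int_1^{t_u}sf''(s)\,ds\Big| .$$

In positive cells $t_u>1$, and the cell with the larger frequency has the smaller $t_u$. In negative cells $t_u<1$, and the cell with the larger frequency has the larger $t_u$. The equation for $x$ becomes

$$\theta\prod_{w_u=1}y_u=\prod_{w_u=-1}y_u. \tag{4}$$

Conversely, take positive numbers $y_u$ satisfying (4), with $y_u<1$ in the negative cells. They come from the table $n_u=1/y_u+w_u$, for which $x=1$.

**Lemma.** *We have*

$$\frac{\partial D_f}{\partial n_u}=\int_1^{t_u}\big(K-(s-1)f''(s)\big)\,ds. \tag{5}$$

**Proof.** Differentiating $\sum_v w_v\log(n_v-w_vx)=\log\theta$ gives

$$\frac{\partial x}{\partial n_u}=\frac{w_u/e_u}{\sum_v1/e_v}=\frac{t_u-1}{S}.$$

Put $F(t)=\int_1^tsf''(s)\,ds=tf'(t)-f(t)$. The partial derivatives of $ef(n/e)$ in $n$ and $e$ are $f'(n/e)$ and $-F(n/e)$. Hence

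$$\frac{\partial D_f}{\partial n_u}=f'(t_u)-F(t_u)+\frac{t_u-1}{S}\sum_vw_vF(t_v).$$

As $w_vF(t_v)=|F(t_v)|$, this is (5). ∎

**2.3. Proof of Theorem 2.1: sufficiency.** The case $\lambda=0$ is 1.5 (iii). Let $k=2$ and let $f''$ be non-increasing, which includes all $\lambda\le1$. By 1.6 we must show that a favourable move from $u$ to $v$ does not decrease $D_f$.

We may suppose that the initial table is θ-positive, since otherwise $D_f=0$ on it. We may also omit the cases $w_u=w_v$, $n_u=n_v+1$ of (3), which only interchange two frequencies.

Name the positive cells $a,d$ and the negative cells $b,c$, and perform the move continuously. Along the segment $n_an_d$ does not decrease and $n_bn_c$ does not increase. So the table stays θ-positive, and (3) gives $t_u\le t_v$ throughout. We may suppose that all entries on the segment are positive: add a small $\varepsilon$ to $n_b$ and $n_c$, and afterwards let $\varepsilon\to0$, using continuity of $f:[0,\infty)\to[0,\infty]$.

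Let $\mu(s)$ be the number of cells $z$ such that $s$ lies strictly between 1 and $t_z$. By (5),

$$S\Big(\frac{\partial D_f}{\partial n_v}-\frac{\partial D_f}{\partial n_u}\Big)=\int_0^\infty\kappa(s) f''(s)\,ds,$$

where

$$\kappa(s)=(t_v-t_u)\,s\,\mu(s)-S\,(s-1)\,\mathbf 1_{\{t_u<s<t_v\}} .$$

We show that the integral is non-negative. Since $\theta\ge1$, (4) gives

$$y_ay_d\le y_by_c,\qquad y_b,\,y_c<1. \tag{6}$$

(a) *Both cells are negative.* Then $t_v<1$, so $\kappa\ge0$.

(b) *The cell $u$ is negative and $v$ is positive,* say $u=b$, $v=a$. Outside $(1,t_a)$ we have $\kappa\ge0$. On this interval $\kappa(s)\ge(y_a+y_b)s-S(s-1)$, and the right side decreases in $s$. By (6), its value at $t_a=1+y_a$ is

$$y_a+y_b-y_ay_c-y_ay_d\ \ge\ (y_a+y_b)(1-y_c)\ \ge\ 0 .$$

So again $\kappa\ge0$.

(c) *Both cells are positive,* say $u=d$, $v=a$. Now $\kappa$ is non-negative below $t_d$, linear and decreasing on $(t_d,t_a)$, and zero above $t_a$. So there is $s_0>0$ such that $\kappa\ge0$ to its left and $\kappa\le0$ to its right. As $f''$ is non-increasing, $\int\kappa f''\ge f''(s_0)\int\kappa$. Finally, by (6),

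$$\begin{aligned}\int\kappa&=(y_a-y_d)\Big[S+\frac{y_a^2+y_d^2-y_b^2-y_c^2}{2}-S\,\frac{y_a+y_d}{2}\Big]\\&=(y_a-y_d)\Big[S\Big(1-\frac{y_b+y_c}{2}\Big)+y_by_c-y_ay_d\Big]\ \ge\ 0 .\end{aligned}$$

This proves sufficiency and the last assertion of the theorem. ∎

**2.4. Proof of Theorem 2.1: necessity.** Let $k=2$ and $\lambda>1$, and take $2r$ cards ⟨×,×⟩. The best table is $(r,0,0,r)$, and its divergence is a finite constant times $r$. For the table $(1,0,0,2r-1)$ we have $x<1$, so

$$e_a=\theta x^2/e_d\le\theta/(2r-2).$$

The term of the cell $a$ is $f(t_a)/t_a$ with $t_a=1/e_a$, and $f(t)/t\sim t^\lambda/(\lambda(\lambda+1))$ as $t\to\infty$. This term has order at least $r^\lambda$. So for large $r$ the best completion is not a maximizer.

Now let $k\ge3$ and $\lambda\ne0$, and put

$$g(s)=(s-1)s^{\lambda-1}.$$

There are at least four positive cells. Fix two of them, $u$ and $v$, differing in exactly two coordinates. We construct a real table with

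$$n_u=n_v,\qquad g(t_u)>K. \tag{7}$$

Put $y=1/2$ in all negative cells, and let $Y\to\infty$.

If $\lambda>0$, take $y_u=y_v=Y$. Give the other positive cells the common value determined by (4), which tends to 0. Then $K\sim Y^\lambda/(\lambda+1)$, while $g(t_u)\sim Y^\lambda$.

If $\lambda<0$, take $y_u=y_v=1$, and $y=Y$ in a third positive cell. Determine the common value in the remaining positive cells by (4); again it tends to 0. Then $K\to0$, while $g(t_u)=2^{\lambda-1}$.

In both cases (7) holds for large $Y$. Consider the tables $n+\delta(1_u-1_v)$ for small $\delta>0$. In them $t_u<t_v$. By (5), (7) and continuity, the derivative of $D_\lambda$ in $\delta$ is $\int_{t_u}^{t_v}(g(s)-K)\,ds>0$. Thus for some $0<\delta<n_v$,

$$D_\lambda\big(n+\delta(1_u-1_v)\big)>D_\lambda(n). \tag{8}$$

By continuity we may take $n$ and $\delta$ rational, keeping $n_u=n_v$. By homogeneity we may take them integral.

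Take complete data with table $n$. In $\delta$ objects of the cell $v$, erase the two coordinates in which $u$ and $v$ differ. The only positive cells available to these objects are $u$ and $v$. As $H$ is strictly concave, every best completion has table $n$. Sending all $\delta$ objects to $u$ gives a larger divergence by (8). ∎

**2.5. Note.** For chi-square, one incomplete object can cause a large discrepancy. Let $k=3$ and $\theta=1$. Take the frequencies 1, 2, 10, 10 in the cells 000, 011, 101, 110, empty negative cells, and one card ⟨0,×,×⟩.

The best completion has frequencies 2, 2, 10, 10, with $x=5/3$ and $\chi^2=24$. In the completion 1, 3, 10, 10 the first fitted frequency is

$$e=\frac{x^4}{(3-x)(10-x)^2}<\frac1{162},$$

so $\chi^2\ge(1-e)^2/e>160$.

## 3. THE COST OF EVALUATION

**3.1. Theorem.** *For any contrast, a best and a worst completion of data with $m$ objects can be found in time polynomial in $k$, $|C|$, the number of distinct cards, $\log m$ and the bit length of $w$. Here the data are given by the frequencies of the cards, and a completion by the number of objects of each card sent to each cell.*

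**Proof.** It suffices to find a best completion. Place the incomplete objects with $w=0$ on $C(o)$ arbitrarily. By (1), the other incomplete objects can be placed in positive cells. Do this so that

$$\Psi(n)=\sum_{w_u>0}\frac{n_u(n_u+1)}{w_u}$$

is minimal. This is an integer flow problem. The cards are sources, each joined to the positive cells compatible with it, and each positive cell is joined to a sink by an arc with convex quadratic cost. The capacity scaling algorithm for separable convex costs [1, Chapter 14] solves it in time polynomial in the size of the network and the bit length of the numbers.

By 1.6 it remains to check that the completion is stable. Suppose that a move from $u$ to $v$ with positive gain leads to the table of a completion $N'$. Negative cells contain only complete objects, so $w_u\ge0$. The gain is positive, so $w_v>0$. The number of objects in positive cells is already as large as possible. Hence $w_u>0$, and $N'$ is among the completions over which $\Psi$ was minimized. But the move changes $\Psi$ by $2\big((n_v+1)/w_v-n_u/w_u\big)<0$, a contradiction. ∎

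The next theorem shows that, for unbounded type, no other efficient rule can repair the failure found in 2.1, unless P = NP.

**3.2. Theorem.** *Fix $\theta>0$ and a real $\lambda$. Consider two-valued data of arbitrary type $k$, listed object by object, with the parity contrast. A completion maximizing $D_\lambda$ can be found in polynomial time if $\lambda=0$. If $\lambda\ne0$, finding one is NP-hard, and so is deciding whether some completion has $D_\lambda\ge D_\lambda(n^\circ)$ for a given table $n^\circ$.*

**3.3.** For $\lambda\ne0$ we first construct tables near which $D_\lambda$ rewards concentration in prescribed cells. Let $g$ be as in 2.4. For an integer $T\ge1$ put $\tau=1+1/(4T)$ and

$$K_0=\frac{2\int_{1/2}^1s^\lambda ds+\int_1^\tau s^\lambda ds+\int_1^{1+T}s^\lambda ds}{1+1/(4T)+T}.$$

Fix $T$ so large that

$$\sup_{(0,\tau]}g<K_0<\sup_{(1,\infty)}g .$$

This is possible. If $\lambda>0$, then $g$ is unbounded, the left side tends to 0 as $T\to\infty$, and $K_0\to\infty$. If $\lambda<0$, the left side is at most $1/(4T)$, while $K_0\ge1/(3T)$ and $K_0\to0$.

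We have $g'(s)=s^{\lambda-2}(1+\lambda(s-1))$. So on $(1,\infty)$ the function $g$ increases strictly up to its maximum, if it has one. Let $t_0>\tau$ be the first solution of $g=K_0$. Then $g>K_0$ just to the right of $t_0$, and $h(t)=\int_1^t(K_0-g(s))\,ds$ increases strictly on $(0,t_0]$. We can therefore fix a rational $\sigma$, slightly larger than $t_0$, with

$$g(\sigma)>K_0,\qquad h(\sigma)>h(\tau)>h(1/2). \tag{9}$$

An *ε-pattern* is a table $\nu$ on $C=\{0,1\}^k$, with $|C|\ge1/\varepsilon$, whose cells are divided as follows.

| class | sign | number of cells | $\nu_u$ | $\nu_u/(\nu_u-w_u)$ |
|---|---|---|---|---|
| negative | − | $2^{k-1}$ | $1$ | $1/2$ |
| ballast | + | $2^{k-2}$ | $1+1/T$ | $1+T$ |
| marked | + | at most $\varepsilon2^k$ | $\sigma/(\sigma-1)$ | $\sigma$ |
| plain | + | the rest | $4T+1$ | $\tau$ |

**Lemma.** *There is a rational $\varepsilon\in(0,1/4]$, depending only on $\lambda$ and $\theta$, with the following property. If $\nu$ is an ε-pattern and $\|n-\nu\|_\infty\le\varepsilon$, then $n$ is θ-positive, and $\partial D_\lambda/\partial n_v>\partial D_\lambda/\partial n_u$ at $n$ whenever*

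(a) *$v$ is marked and $u$ is plain or negative, or*

(b) *$u$ and $v$ are marked and $n_v>n_u$.*

**Proof.** Let $\varepsilon\to0$. All the following limits are uniform in $k$, $\nu$ and $n$. For $s$ in a fixed small neighbourhood of 1, and uniformly in $s$,

$$\frac1{|C|}\log\frac{P_n(s)}{\theta\,Q_n(s)}\ \longrightarrow\ \frac14\log\frac{(4T+1-s)(1+1/T-s)}{(1+s)^2}.$$

The limit decreases strictly and vanishes at $s=1$. Hence $n$ is θ-positive for small $\varepsilon$, and $x\to1$.

Consequently each $t_u$ tends to the value in the last column of the table, and $K\to K_0$. By (5), the partial derivatives in the marked, plain and negative cells tend to $h(\sigma)$, $h(\tau)$ and $h(1/2)$. So (9) gives (a).

In case (b), $t_v<t_u$, and both are close to $\sigma$. The difference of the derivatives is $\int_{t_v}^{t_u}(g(s)-K)\,ds$, which is positive by (9). ∎

**3.4. Proof of Theorem 3.2.** Let $\lambda=0$. If there are fewer than $2^{k-1}$ objects, every completion has an empty positive cell, and so $D_0=0$ for all of them. Otherwise use 1.5 (iii) and 3.1.

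For $\lambda\ne0$ we reduce from the NP-complete problem of three-dimensional matching [7]. Given are disjoint sets $X_1,X_2,X_3$ of size $q$ and a set of triples in $X_1\times X_2\times X_3$. The question is whether some $q$ of the triples cover all elements. We may suppose that each element occurs in a triple.

Let $\ell$ be the least integer with $2^\ell\ge3q/\varepsilon$, and put $k=3\ell$. Divide the coordinates into three blocks of length $\ell$. Encode the elements of each $X_i$ by distinct words of length $\ell$ with an even number of ones. For each element of $X_i$ create one incomplete object, having its word in block $i$ and × in the other two blocks.

The union $U$ of the sets $C(o)$ of these $3q$ objects has at most $3q\,2^{2\ell}\le\varepsilon|C|$ cells. Mark the cells encoding the given triples. They are positive and lie in $U$. Since $\varepsilon\le1/4$, we can choose $|C|/4$ positive cells outside $U$ as ballast. This defines an ε-pattern $\nu$.

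Choose an integer $L\ge3q/\varepsilon$, $L=O(q)$, such that $L\nu$ is integral. Add $L\nu_u$ complete objects to each cell $u$. The data have $O(q^4)$ objects and are constructed in polynomial time. By homogeneity, the conclusions of 3.3 hold at every table $L\nu+\xi$ with real $\xi\ge0$ and $\sum\xi_u=3q$. Call $\xi_u$ the *load* of $u$.

Let $n^\circ$ have load 3 in some $q$ marked cells. By symmetry, $D_\lambda(n^\circ)$ does not depend on the choice of these cells. We claim that every completion has $D_\lambda\le D_\lambda(n^\circ)$, with equality iff its table has this form.

No incomplete object can enter a ballast cell. An incomplete object in a plain or negative cell can be moved to a marked one, and by 3.3 (a) this strictly increases $D_\lambda$. Suppose then that all of them lie in marked cells. A marked cell is available only to the three elements of its triple, so all loads are at most 3.

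If some load is 1 or 2, then at least two are, because the total is $3q$. Transfer one unit from the smaller of two such loads to the larger, in either direction if they are equal. By 3.3 (b) this strictly increases $D_\lambda$, whether or not the new table belongs to a completion. It also increases $\sum\xi_u^2$ and keeps all loads at most 3. So after finitely many steps we reach a table of the form $n^\circ$. This proves the claim.

A completion with such a table exists iff $q$ triples cover all elements. In that case the triples can be read off any maximizing completion. Both hardness assertions follow. ∎

## 4. DISCUSSION

**4.1.** Since $M^+$ and $M^-$ do not depend on $\theta$, they determine confidence limits as well as decisions. For $0<\alpha<1/2$, the exact conditional limits for $\Theta$ (Cornfield's [6] in the four-fold case) are

$$\underline\theta(n)=\inf\{\theta:\Delta_{\theta,0}(n)>\alpha\},\qquad\overline\theta(n)=\sup\{\theta:1-\Delta_{\theta,1}(n)>\alpha\}.$$

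**Fact.** *For any contrast, $[\underline\theta(M^-),\overline\theta(M^+)]$ is the smallest interval containing the exact intervals of all completions. If the original data are multinomial with positive cell probabilities, it covers $\Theta$ with probability at least $1-2\alpha$, however the items were erased.*

**Proof.** Apply 1.5 (i) with $r=0$ and $r=1$. Both limits are least at $M^-$ and greatest at $M^+$. The original data are one of the completions, and their exact interval has the stated coverage. ∎

**4.2.** Suppose that the objects are divided into strata, and that the stratum of each object is known. The exact conditional p-value for a common $\Theta$ is the probability that $\sum J_i\ge0$, where the $J_i$ are independent with the distributions $\pi_{n,\theta}$ of the strata. Theorem 1.5 (i) orders these distributions stochastically, and this order is preserved by convolution. So the extreme p-values are obtained by taking the best, or the worst, completion in each stratum.

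**4.3.** For a fixed set of cells there are only polynomially many tables in the number of objects. The growth of the type in 3.2 is therefore essential, although the reduction needs only a logarithmic type.

**4.4.** All the tests considered here have one degree of freedom. An efficient analogue of 1.5 cannot be expected for the general likelihood ratio test of independence of two quantities with unboundedly many values. If one quantity is missing in all objects, maximizing that statistic already solves the optimal channel problem, which is strongly NP-complete [11, Theorem 3 and the remark following it].

## REFERENCES

[1] R. K. Ahuja, T. L. Magnanti, J. B. Orlin: Network Flows. Prentice Hall, 1993.

[2] M. L. Balinski, H. P. Young: Fair Representation. Yale University Press, 1982.

[3] M. S. Bartlett: Contingency table interactions. Suppl. J. Roy. Statist. Soc. 2 (1935), 248–252.

[4] L. Bertossi, F. Toumani, M. Buron: Database querying under missing values governed by missingness mechanisms. arXiv:2604.06520 (2026).

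[5] N. Cressie, T. R. C. Read: Multinomial goodness-of-fit tests. J. Roy. Statist. Soc. B 46 (1984), 440–464.

[6] J. Cornfield: A statistical problem arising from retrospective studies. Proc. Third Berkeley Symp. Math. Statist. Probab. 4 (1956), 135–148.

[7] M. R. Garey, D. S. Johnson: Computers and Intractability. Freeman, 1979.

[8] P. Hájek, T. Havránek: Mechanizing Hypothesis Formation. Springer-Verlag, 1978.

[9] N. J. A. Harvey, R. E. Ladner, L. Lovász, T. Tamir: Semi-matchings for bipartite graphs and load balancing. J. Algorithms 59 (2006), 53–78.

[10] T. Havránek: An alternative approach to missing information in the GUHA method. Kybernetika 16 (1980), 145–155.

[11] M. Kovačević, I. Stanojević, V. Šenk: On the hardness of entropy minimization and related problems. arXiv:1207.1238 (2012).

[12] J. Rauch: Observational Calculi and Association Rules. Springer, 2013.

[13] A. Tamir: Least majorized elements and generalized polymatroids. Math. Oper. Res. 20 (1995), 583–589.

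[14] Y. Zeng, N. M. Adams, D. A. Bodenham: Exact bounds of Spearman's footrule in the presence of missing data with applications to independence testing. arXiv:2501.11696 (2025).
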